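# Greed is Optional: Trap-Free Kernels for Super-Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-phase super-resolution algorithm of Eftekhari and Wakin filters $N$ Fourier coefficients of an impulse train with a band-limited kernel. A greedy search then keeps a least-squares fit away from its spurious local minima. We ask whether the kernel alone can remove those minima, and how narrow such a kernel can be.

For any fixed number $K\ge2$ of impulses, the least possible width is of order $\log N/N$. An explicit kernel of this width leaves no spurious local minimum, whatever the separation, signs and dynamic range. Every kernel that is narrower by a large enough constant factor fails, already for two positive impulses. For positive amplitudes, a width of order $(K+\log N)/N$ suffices, and gradient descent recovers the positions from almost every starting point.

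***AMS Subject Classifications—*** 94A12, 42A05, 90C26

## 1 Introduction

Super-resolution seeks the fine structure of a signal when only its low frequencies have been measured. In the standard model, the signal is a train of $K$ impulses $x=\sum_i\alpha_i\delta_{\tau_i}$ on the circle $\mathbb I=[0,1)$. The data are the $N=2f_C+1$ Fourier coefficients $\widehat x[l]$, $|l|\le f_C$.

Eftekhari and Wakin [6] recover $\tau$ in two phases. Phase II filters the data with a band-limited kernel $g$ and minimizes
$$F(\rho)=\min_{\beta\in\mathbb R^{\widetilde K}}\Big\|g\circledast\Big(\sum_i\beta_i\delta_{\rho_i}-x\Big)\Big\|_{L_2}^2,\qquad \rho\in\mathbb I^{\widetilde K}.\tag{1}$$
Because $F$ is not convex, the search starts from the output of Phase I, a greedy peak finder that needs well-separated impulses.

In [6], the kernel is selected for its concentration in time. But the kernel also shapes the whole landscape of $F$, which suggests a question.

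> Can the kernel be chosen so that Phase II has no spurious local minima at all? If so, how much concentration must be given up?

### 1.1 Our Approach

We weight the frequencies by a hyperbolic secant. Without the band limit, the residual of (1) then gives rise to an elliptic function, whose zeros can be counted. On the circle, this count does not exclude spurious stationary points. It does, however, locate every zero, and a contour integral then yields a direction of negative curvature. The argument survives a suitable cut-off at $f_C$.

For the converse, we pair a strong impulse with a very weak one. We show that the estimate of the weak impulse can be trapped unless the autocorrelation of $g$, less a constant, decays exponentially on the scale of its own width. For a band-limited function, such decay costs a factor of $\log N$.

### 1.2 Organization

Section 2 states the problem. Section 3 gives the kernel and its guarantees, and Section 4 gives the obstructions. Earlier work is discussed in Section 5. The proofs are in Section 6 and use two estimates collected in Appendix A.

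### 1.3 Contributions

Existing guarantees for (1) are local and assume separation. Theorems 2 and 3 are global, assume nothing about separation or dynamic range, and allow $\widetilde K=K$. Theorem 5 bounds the width of every kernel with such a guarantee. The bounds match for fixed $K\ge2$ and, when the amplitudes are positive, uniformly for $2\le K\le\log N$.

## 2 Problem Setup

We identify $\mathbb I$ with $\mathbb R/\mathbb Z$ and write $d$ for the wraparound distance. The positions $\tau_i$ are distinct, the amplitudes $\alpha_i$ are real and nonzero, and there is no noise.

A *kernel* is a nonzero real trigonometric polynomial $g$ of degree at most $f_C$. The function $F$ depends on $g$ only through the autocorrelation
$$A(t)=\sum_l|\widehat g[l]|^2e^{2\pi\mathrm ilt}.$$
The *width* $w(g)$ is the least $t>0$ with $A(t)\le A(0)/2$. If there is no such $t$, we set $w(g)=1/2$.

**Criterion 1. [Trap-free kernel]** *A kernel is* trap-free of order $M$ *if, for every signal with $K\le M$ impulses and for $\widetilde K=K$, every local minimizer of $F$ with distinct entries is a permutation of $\tau$. It is* positively trap-free of order $M$ *if this holds for signals with positive amplitudes.*

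### 2.1 Notation

The letters $C$ and $c$ denote positive absolute constants that may change between appearances. We write $\langle v,f\rangle$ for the action of a distribution on a function, and set
$$\|v\|_g^2=\|g\circledast v\|_{L_2}^2=\langle v,A\circledast v\rangle.$$

For a finite multiset $X\subset\mathbb I$, let $V_X$ be the real span of the functionals $f\mapsto f^{(j)}(z)$, where $j$ is less than the multiplicity of $z$ in $X$. A function *vanishes on $X$* if $V_X$ annihilates it.

The function $F$ is discontinuous where entries of $\rho$ collide. Regarding $\rho$ as a multiset, define
$$\overline F(\rho)=\min_{v\in V_\rho}\|v-x\|_g^2.\tag{2}$$
This agrees with $F$ when the entries are distinct.

Suppose that $K,\widetilde K\le M$ and $\widehat g[l]\ne0$ for $|l|\le M$. By trigonometric Hermite interpolation, $\|\cdot\|_g$ is a norm on $V_X$ whenever $|X|\le2M+1$. Hence $F$ and $\overline F$ vanish exactly when $\rho$ contains every $\tau_i$. Moreover, $\overline F$ is real analytic, because the divided differences $[\rho_1,\dots,\rho_j]$, $j\le\widetilde K$, locally form an analytic basis of $V_\rho$.

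A *strict saddle* is a stationary point whose Hessian has a negative eigenvalue. Any other stationary point is *second-order stationary*.

## 3 Phase II without Phase I: A Sufficient Width

Fix $0<\sigma\le1/4$ and $\Lambda\ge\pi$. For integers $1\le j\le\Lambda/(2\sigma)$, set $n_j=\lceil e\Lambda/(\sigma j)\rceil$. Let $\xi$ be a sum of independent random variables, the $j$th being uniform on $\{0,\dots,n_j-1\}$. Define the deterministic kernel $g_{\sigma,\Lambda}$ by
$$\widehat g_{\sigma,\Lambda}[l]=\sqrt{\sigma\operatorname{sech}(\pi\sigma l)\,m[l]},\qquad m[l]=\Pr\big(\lfloor f_C/2\rfloor+\xi\ge|l|\big).\tag{3}$$

Below, $C_1$ is a sufficiently large absolute constant. Under the hypothesis of either theorem, Lemma 13 shows that (3) is band-limited to $[-f_C,f_C]$, has width at most $\sigma$, and has nonzero coefficients for $|l|\le M$.

**Theorem 2. [Arbitrary signs]** *Suppose that*
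$$C_1\frac{M\log N}{N}\le\sigma\le\frac14,$$
*and take $g=g_{\sigma,4\pi M}$. For every signal and every $\widetilde K$ with $K\le\widetilde K\le M$, each local minimizer of $F$ contains all entries of $\tau$. Each stationary point with distinct entries and $F>0$ is a strict saddle.*

**Theorem 3. [Positive amplitudes]** *Suppose that*
$$C_1\frac{M+\log N}{N}\le\sigma\le\frac14,$$
*and take $g=g_{\sigma,\pi}$. For every signal with positive amplitudes and every $\widetilde K$ with $K\le\widetilde K\le M$, each stationary point of $\overline F$ with $\overline F>0$ is a strict saddle.*

*Consequently, for almost every starting point, gradient descent on $\overline F$ with a fixed step size below $1/\operatorname{Lip}(\nabla\overline F)$ converges to a vector that contains all entries of $\tau$.*

**Remark 4. [Scope]** Only an upper bound on $K$ is needed to run the descent. We prove no convergence rate and no noise tolerance. Since $A$ decays exponentially, $F$ is very flat far from the impulses, so a greedy start remains useful for speed.

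## 4 Phase II without Phase I: The Obstructions

The logarithm in Theorems 2 and 3 cannot be removed by another choice of kernel.

**Theorem 5. [Necessary width]** *Every kernel that is positively trap-free of order $2$ satisfies $w(g)\ge c\log N/N$.*

Let $w_M$ and $w_M^+$ be the infimal widths of trap-free and positively trap-free kernels of order $M$. As $N\to\infty$, the three theorems give
$$w_M=\Theta\Big(\frac{\log N}N\Big)\ \text{ for fixed }M\ge2,\qquad w_M^+=\Theta\Big(\frac{\log N}N\Big)\ \text{ uniformly for }2\le M\le\log N.$$
We do not know the optimal dependence on $M$ outside these ranges.

**Remark 6. [One impulse]** No logarithm is needed for $M=1$, by a classical observation of Fejér. Take $|\widehat g[l]|^2=\binom{f_C-|l|+3}{3}$. Then $A(t)$ is the coefficient of $z^{f_C}$ in $\mathcal P/(1-z)^4$, where
$$\mathcal P=\frac{1-z^2}{1-2z\cos2\pi t+z^2},\qquad-\partial_t\mathcal P=\frac{4\pi z\sin2\pi t}{1-z^2}\,\mathcal P^2.$$
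The coefficients of $\mathcal P/(1-z)^2$ are positive multiples of Fejér kernels. So $A$ is nonnegative and decreasing on $[0,1/2]$, and $g$ is trap-free of order $1$. Its width is at most $|\widehat g[0]|^2/A(0)=O(1/N)$.

Theorem 2 does not prevent a descent from running into a collision, where two estimates merge into a dipole. With signed amplitudes, no kernel admits the stronger conclusion of Theorem 3.

**Proposition 7. [Signed amplitudes]** *If $\widehat g[l]\ne0$ for $|l|\le2$, then for some signal with $K=\widetilde K=2$, the function $\overline F$ has a local minimizer with $\overline F>0$.*

## 5 Prior Art

Noise-free recovery without separation is possible by Prony's method and, for positive sources, by convex programming [15]. Our concern is the landscape of least squares. Following [6], basins of attraction for separated impulses were described in [16, 7, 10]. Han et al. [8] removed the logarithm from the *separation* condition of [6] by alternating greedy and local steps. The logarithm in Theorem 5 concerns the *width* and has a different origin.

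The closest result is due to Logarajah, Knoblauch and Sharrock [12, Theorem 4]. They show that, for an extended totally positive kernel on the real line and an atomic probability measure, the analogue of (1) has no spurious local minima when $\widetilde K\ge K$. In their proof, stationarity forces $2\widetilde K$ zeros on a function that can have only $K+\widetilde K-1$. We use the same double zeros, and we treat collisions by divided differences as they do.

That count fails on the circle, where $K+\widetilde K$ zeros can occur. For $K=1$, the antipode of $\tau$ is always stationary. Lemma 9 supplies the missing second-order argument. Neither band limits nor widths are considered in [12].

Uniqueness of stationary points is an old theme in system identification [2] and in $H^2$ rational approximation [3], and Lemma 9 is in the spirit of the latter. The periodized hyperbolic secant is classical in the approximation of functions analytic in a strip [13]. The classical band-limited kernel that respects zero counts is that of de la Vallée Poussin [14], whose width is of order $N^{-1/2}$. The cut-off in (3) adapts Ingham's product construction [9], a version of which is used for Fourier-sparse signals in [5].

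## 6 Theory

### 6.1 Stationary Points

In Sections 6.1–6.3, $g$ is the kernel of Theorem 2 or 3. We use the functions
$$a(z)=\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi(z-j)}\sigma,\qquad\widetilde a(z)=\sum_{j\in\mathbb Z}\operatorname{csch}\frac{\pi(z-j)}\sigma,\qquad b(z)=\prod_{j\in\mathbb Z}\tanh^2\frac{\pi(z-j)}\sigma,$$
whose properties are listed in Lemma 12. In $\mathbb C/\mathbb Z$, define
$$S=\{|\operatorname{Im}z|\le\sigma/4\},\qquad S'=\{|\operatorname{Im}z|\le3\sigma/8\},$$
and let $\Gamma$ be the positively oriented boundary of $S$. Let $T$ be the Fourier multiplier $1-m[l]$, so that $A=a-Ta$.

Given $\rho$, let $v$ attain the minimum in (2), and set
$$r=v-x,\qquad\eta_0=a\circledast r,\qquad\eta=A\circledast r=\eta_0-T\eta_0.$$
The normal equations say that $\eta$ vanishes on $\rho$. If $\rho$ is second-order stationary and $v+\Delta\in V_{\rho+\epsilon\dot\rho}$ for a fixed direction $\dot\rho$, then
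$$2\langle\Delta,\eta\rangle+\|\Delta\|_g^2\ge\overline F(\rho+\epsilon\dot\rho)-\overline F(\rho)\ge-o(\epsilon^2).\tag{4}$$

**Lemma 8.** *Let $\rho$ be second-order stationary, and let $z$ occur $k$ times in $\rho$. Write $D_j$ for the functional $f\mapsto f^{(j-1)}(z)/(j-1)!$, and let $\beta$ be the coefficient of $D_k$ in $v$. Then $\eta$ has a zero of order at least $k+1$ at $z$. If $k\ge3$, then also $\beta\,\eta^{(k+1)}(z)\ge0$.*

*Proof.* Move one copy of $z$ to $z+\epsilon$. For fixed real $t$, replace $\beta D_k$ by
$$(\beta+t\epsilon)[z,\dots,z,z+\epsilon]=(\beta+t\epsilon)\big(D_k+\epsilon D_{k+1}+O(\epsilon^2)\big).$$
If $\beta\ne0$, the first-order term in (4) gives $\langle D_{k+1},\eta\rangle=0$. If $\beta=0$, then (4) gives $2t\langle D_{k+1},\eta\rangle+t^2\|D_k\|_g^2\ge0$ for every $t$, with the same conclusion.

For $k\ge3$, move two copies to $z\pm\epsilon$. The new space contains $D_1,\dots,D_{k-2}$. Symmetrized divided differences also give elements
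$$D_{k-1}+\epsilon^2D_{k+1}+O(\epsilon^4),\qquad D_k+\epsilon^2D_{k+2}+O(\epsilon^4).$$
Substitute these for $D_{k-1}$ and $D_k$ in $v$. Then (4) gives $\beta\langle D_{k+2},\eta\rangle\ge0$. ∎

The next lemma is the key to both upper bounds.

**Lemma 9. [Negative curvature]** *Suppose that $\rho$ has $\widetilde K\ge K$ distinct entries and that*
$$|\eta-\eta_0|<\tfrac12|\eta_0|\quad\text{on }\Gamma.\tag{5}$$
*Then $\rho$ is not second-order stationary.*

*Proof.* Suppose that it is, and write $v=\sum_i\beta_i\delta_{\rho_i}$. By Lemma 8, $\eta$ has at least $2\widetilde K$ zeros in $S$. By Rouché's theorem, $\eta_0$ has equally many there. By Lemma 12, the total number of zeros of $\eta_0$ equals the number of atoms of $r$, which is at most $K+\widetilde K\le2\widetilde K$. Equality therefore holds throughout, so that:

- every $\beta_i$ is nonzero, and $\rho$ is disjoint from $\tau$;
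- the only zeros of $\eta$ in $S$ are double zeros at the $\rho_i$;
- all zeros of $\eta_0$ lie in the interior of $S$, modulo $\mathrm i\sigma$.

Define a real distribution $h$ by
$$\langle h,f\rangle=\frac1{2\pi\mathrm i}\oint_\Gamma\frac f\eta\,dz=\sum_i\big(u_if'(\rho_i)+u_i'f(\rho_i)\big),\qquad u_i=\frac2{\eta''(\rho_i)}.$$
Take $v+\Delta=\sum_i(\beta_i+\epsilon u_i')\delta_{\rho_i+\epsilon u_i/\beta_i}$. Then $\Delta=\epsilon h+O(\epsilon^2)$ and $\langle\Delta,\eta\rangle=\epsilon^2\sum_iu_i/\beta_i+O(\epsilon^3)$. So (4) gives
$$\|h\|_g^2+2\sum_i\frac{u_i}{\beta_i}\ge0.\tag{6}$$
We compare both terms with
$$J=\frac\sigma{2\pi^2}\int_\Gamma\frac{|dz|}{|\eta|^2}.$$

For the first term, put $y_l^\pm=\int_0^1e^{2\pi\mathrm ilt}/\eta(t\pm\mathrm i\sigma/4)\,dt$. By the Cauchy–Schwarz inequality,
$$|\langle h,e^{2\pi\mathrm il\cdot}\rangle|^2=\frac{|e^{\pi\sigma l/2}y_l^--e^{-\pi\sigma l/2}y_l^+|^2}{4\pi^2}\le\frac{\cosh(\pi\sigma l)}{2\pi^2}\big(|y_l^-|^2+|y_l^+|^2\big).$$
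Since $|\widehat g[l]|^2\le\sigma\operatorname{sech}(\pi\sigma l)$, Parseval's identity gives $\|h\|_g^2\le J$.

For the second term, let $\Phi=\widetilde a\circledast r$, so that $\Phi(z)=\pm\mathrm i\,\eta_0(z\pm\mathrm i\sigma/2)$. By the third item above, $1/\Phi$ is analytic on $S$. It vanishes at $\rho_i$ with derivative $\pi/(\sigma\beta_i)$. Also, $\Phi=\mathrm i\overline{\eta_0}$ on the lower line of $\Gamma$, and $\Phi=-\mathrm i\overline{\eta_0}$ on the upper line. Hence
$$\sum_i\frac{u_i}{\beta_i}=\frac\sigma\pi\Big\langle h,\frac1\Phi\Big\rangle=-\frac\sigma{2\pi^2}\int_\Gamma\overline{\Big(\frac\eta{\eta_0}\Big)}\,\frac{|dz|}{|\eta|^2}<-\frac J2,$$
because (5) implies $\operatorname{Re}(\eta/\eta_0)>1/2$. This contradicts (6). ∎

### 6.2 Proof of Theorem 2 (Arbitrary Signs)

Suppose that $\rho$ is second-order stationary, has distinct entries, and satisfies $F(\rho)>0$. We verify (5), which contradicts Lemma 9.

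The function $\eta_0$ has $n\le2\widetilde K$ zeros $\zeta_j$ and $n$ poles $p_j$, with $\operatorname{Im}p_j=\sigma/2$. For $z=t+\mathrm iy$, let $\{t\}$ be the fractional part of $t$, and define
$$U_1(t)=-\frac\pi\sigma\Big(\{t\}-\frac12\Big)^2,\qquad U_2(z)=\sum_{k\in\mathbb Z}\log\big|1-e^{-2\pi(|t-k|+\mathrm iy)/\sigma}\big|.$$
The sum $U=U_1+U_2$ has periods $1$ and $\mathrm i\sigma$. On $|t|<1$, it differs from $\log|\sinh(\pi z/\sigma)|-\pi t^2/\sigma$ by a harmonic function. Therefore
$$\log|\eta_0(z)|-\sum_j\big(U(z-\zeta_j)-U(z-p_j)\big)$$
is harmonic and doubly periodic, hence equal to a constant $\gamma$.

Define $W$ by
$$\log W(t)=\gamma+\sum_j\big(U_1(t-\operatorname{Re}\zeta_j)-U_1(t-\operatorname{Re}p_j)\big).$$
Since $U_1$ is $\pi/\sigma$-Lipschitz, $\log W$ is $4\pi M/\sigma$-Lipschitz.

Put $\langle\!\langle y\rangle\!\rangle=\operatorname{dist}(y/\sigma,\mathbb Z)$. By (13) in the appendix, $\log\langle\!\langle y\rangle\!\rangle-C\le U_2(z)\le C$. Thus, on $S'$,
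$$C^{-M}W(t)\prod_j\langle\!\langle y-\operatorname{Im}\zeta_j\rangle\!\rangle\le|\eta_0(z)|\le C^MW(t).\tag{7}$$
Lemma 13 now gives $|\eta-\eta_0|\le\vartheta C^MW$ on $S$, with $\vartheta$ as in (12). Consequently, $|\eta-\eta_0|<|\eta_0|/2$ on any horizontal line in $S$ where the product in (7) is at least $C^{-M}$.

Average the logarithm of this product over $\sigma/16\le|y|\le\sigma/8$. The average is at least $-CM$, so we find $y_0$ in this range for which both lines $y=\pm y_0$ qualify. By Lemma 8 and Rouché's theorem, $\eta_0$ has at least $2\widetilde K$ zeros between these lines, and these are all of its zeros. The product in (7) is then at least $8^{-2M}$ on $\Gamma$, which proves (5).

It remains to consider $\rho$ with a repeated entry and $F(\rho)>0$. If $r$ is the residual in (1), then $A\circledast r$ is a nonzero trigonometric polynomial. Move the redundant entry to a nearby point where this polynomial does not vanish. This enlarges the span by a vector that is not orthogonal to the residual, so $F$ strictly decreases. ∎

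### 6.3 Proof of Theorem 3 (Positive Amplitudes)

Positivity lets us build the residual one impulse at a time, without cancellation. This is why $\Lambda=\pi$ suffices. Write $a_s=a(\cdot-s)$.

**Lemma 10.** *Let $X$ list each of $z_1,\dots,z_n\in\mathbb I$ twice, where $n\le M$ and repetitions are allowed. Put $B=\prod_jb(\cdot-z_j)$. For every $s\in\mathbb I$ there is $v_s\in V_{X+\{s\}}$, the sum being a union of multisets, such that:*

1. *$B(s)v_s-\delta_s\in V_X$;*
2. *$A\circledast v_s$ vanishes on $X$, and $(A\circledast v_s)/B>0$ on $\mathbb I$;*
3. *on $\Gamma$, both $|a\circledast v_s-Ba_s|$ and $|T(a\circledast v_s)|$ are at most $\frac14\operatorname{Re}a_s$.*

*Proof.* Let $W(t)=e^{-\pi d(t,s)/\sigma}$. Write $\|f\|_S$ and $\|f\|_{S'}$ for the suprema of $|f(z)|/W(\operatorname{Re}z)$ over the two strips.

Let $f$ be analytic on $S$ and real on $\mathbb I$. Take the element of $\widetilde a\circledast V_X$ with the same principal parts in $S$ as $f/B$, and let $\Pi f$ be its product with $B$. Then $f-\Pi f$ vanishes on $X$, and $\Pi f\in a\circledast V_X$ by Lemma 12. On the boundary of $S'$, the residue theorem gives
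$$\Pi f(\zeta)=\frac{B(\zeta)}{2\mathrm i\sigma}\oint_\Gamma\frac{f(z)}{B(z)}\,\widetilde a(\zeta-z)\,dz.$$
By Lemma 12, $|B(\zeta)|\le C^M$, $|B(z)|=1$ and $|\widetilde a(\zeta-z)|\le Ce^{-\pi d(\operatorname{Re}\zeta,\operatorname{Re}z)/\sigma}$. Use the triangle inequality for $d$, and then the maximum principle for $\Pi f/a_s$. Since $1/\sigma\le N$, we obtain
$$\|\Pi f\|_{S'}\le C^MN\|f\|_S.$$

Also, $\|Tf\|_S\le\vartheta\|f\|_{S'}$ by Lemma 13, and $\|Ba_s\|_{S'}\le C^M$. Hence the series
$$u=\sum_{k\ge1}(\Pi T)^k(Ba_s)$$
converges in $a\circledast V_X$, with $\|u\|_{S'}\le C^MN\vartheta$.

By Lemma 12, $Ba_s+u=a\circledast v_s$ for some $v_s\in V_{X+\{s\}}$. If $s\notin X$, the coefficient of $\delta_s$ in $v_s$ is $B(s+\mathrm i\sigma/2)=1/B(s)$. This gives item 1, which is trivial for $s\in X$. Item 3 follows from the norm bounds and (12).

Finally, put $f=T(Ba_s+u)$. Then $u=\Pi f$, so $A\circledast v_s=Ba_s+\Pi f-f$ vanishes on $X$. The ratio $(A\circledast v_s)/(Ba_s)$ is therefore analytic on $S$. By item 3, it is within $1/2$ of $1$ on $\Gamma$, and hence on all of $S$. This gives item 2. ∎

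Now suppose that $\rho$ is second-order stationary with $\overline F(\rho)>0$. Form $X$ by rounding each multiplicity in $\rho$ up to an even number. By Lemma 8, $\eta$ vanishes on $X$.

Put $\mu_j=\alpha_jB(\tau_j)\ge0$. The distribution $r+\sum_j\mu_jv_{\tau_j}$ lies in $V_X$, and its convolution with $A$ vanishes on $X$. Its norm is thus zero, and
$$r=-\sum_j\mu_jv_{\tau_j}.\tag{8}$$
Some $\mu_j$ is positive, since $r\ne0$. By item 2, $\eta/B<0$ on $\mathbb I$. Comparing with Lemma 8, we see that each entry $z$ of $\rho$ has odd multiplicity $k$, and that $\eta^{(k+1)}(z)<0$.

Suppose that $k\ge3$. Remove two copies of $z$ from $X$, and apply Lemma 10 with $s=z$. We obtain $v'\in V_X$ for which $\psi=A\circledast v'$ is nonnegative and vanishes exactly on the reduced multiset. With $\beta$ as in Lemma 8,
$$0=\langle v',\eta\rangle=\langle r,\psi\rangle=\beta\,\frac{\psi^{(k-1)}(z)}{(k-1)!}-\sum_j\alpha_j\psi(\tau_j).$$
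Here $\psi^{(k-1)}(z)>0$, and the sum is positive because some $\tau_j$ lies outside $X$. So $\beta>0$, contradicting Lemma 8.

The entries of $\rho$ are therefore distinct. Put $H=\sum_j\mu_j\operatorname{Re}a_{\tau_j}$. By (8) and item 3, we have $|\eta_0|\ge3H/4$ and $|\eta-\eta_0|\le H/4$ on $\Gamma$. Thus (5) holds, contradicting Lemma 9. This proves the first assertion.

The second follows from two standard facts about gradient descent with a fixed step size below the reciprocal of the gradient's Lipschitz constant. For a real-analytic objective, a sequence of iterates with an accumulation point converges to a stationary point [1]. For a $C^2$ objective, the starting points whose iterates converge to a strict saddle form a null set [11]. Both apply on the compact flat torus $\mathbb I^{\widetilde K}$. ∎

### 6.4 Proof of Theorem 5 (Necessary Width)

Normalize $A(0)=1$. We may assume that $w=w(g)$ is below a small absolute constant. We twice use the following fact: an analytic function on the circle with only one local maximum has only one local minimum, and is strictly monotone between them.

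**One impulse.** For $x=\delta_0$ we have $F=1-A^2$. Since $A$ is even, Criterion 1 forces $A$ to be nonnegative and strictly decreasing on $[0,1/2]$. In particular, $\widehat g[0]\ne0$.

If $g$ had only the frequencies $0,\pm l$, these properties would give $l=1$ and $w\ge1/4$. So $g$ has at least five frequencies. Writing $\phi(t)=g(\cdot-t)\in L_2$, we conclude that $\phi(0),\phi'(0),\phi''(0),\phi'''(0)$ are linearly independent.

**A strong impulse and a weak one.** Let $P$ be the projection onto the orthogonal complement of $\phi(0)$ and $\phi'(0)$. For a single position $\tau\ne0$, define
$$\nu(t)=\|P\phi(t)\|,\qquad q(t)=\frac{P\phi(t)}{\nu(t)},\qquad\chi_\tau(t)=\langle q(t),\phi(\tau)\rangle.$$

We have $\nu(t)>0$ for $t\ne0$. Indeed, suppose that $\phi(t)=\beta_1\phi(0)+\beta_2\phi'(0)$. Frequency zero gives $\beta_1=1$, and comparing norms gives $\beta_2=0$, so $A(t)=1$.

By Taylor expansion and the independence above, $q$ extends analytically to $0$, with $q(0)$ a positive multiple of $P\phi''(0)$ and $q'(0)\ne0$. Call $\tau$ *regular* if $\chi_\tau(0)\chi_\tau'(0)\ne0$. Both factors are nonzero trigonometric polynomials in $\tau$, so all but finitely many $\tau$ are regular.

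Take $x=\delta_0\pm\epsilon\delta_\tau$ and let $\epsilon\to0$. Since $\phi(0)=\phi(\epsilon s)-\epsilon s\phi'(0)+O(\epsilon^2)$,
$$\begin{aligned}\epsilon^{-2}F(\epsilon s,t)&\to F_0(s,t):=\operatorname{dist}^2\big(\pm\phi(\tau)-s\phi'(0),\ \operatorname{span}\{\phi(0),\phi(t)\}\big),\\ \min_sF_0(s,t)&=\nu(\tau)^2-\chi_\tau(t)^2.\end{aligned}\tag{9}$$
The convergence is uniform for bounded $s$ and for $t$ in a compact arc avoiding $0$. On such an arc, $F_0\to\infty$ uniformly as $|s|\to\infty$.

Let $\tau$ be regular. Then the local maxima of $\chi_\tau^2$ are strict, and $0$ is not one of them. Suppose there were one at some $t\ne\tau$. By (9), on a suitable rectangle in $(s,t)$ and for small $\epsilon$, the minimum of $F$ would be attained in the interior. This would be a spurious local minimizer for $\delta_0+\epsilon\delta_\tau$.

So $\tau$ is the only local maximum of $\chi_\tau^2$. In particular, $\chi_\tau$ has at most one zero, and $\chi_\tau(\tau)>0$. Therefore
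$$\chi_\tau\ge0,\quad\text{and }\chi_\tau\text{ first decreases and then increases on }(\tau-1,\tau).\tag{10}$$

**Rescaling.** Measure time in units of $w$. Then $A(1)=1/2$, and the half-period is $R=1/(2w)$. Put $\lambda=-A''(0)$ and $p=|A'|/\sqrt\lambda$. Since $1-A(1)\le\lambda/2$, we have $\lambda\ge1$, and so $p\le|A'|$. For $0<u,\tau\le R$,
$$\nu^2=1-A^2-p^2,\qquad\nu(u)\chi_\tau(\pm u)=A(\tau\mp u)-A(\tau)A(u)\mp p(\tau)p(u).\tag{11}$$
Define
$$Q=\frac{\nu^2}{(1-A)^2}=\frac{1+A}{1-A}-\frac{p^2}{(1-A)^2}.$$
Note that $0<Q\le7$ wherever $A\le3/4$.

**Lemma 11.** *There are absolute constants $\kappa_0>0$ and $\ell\ge3$, and points $0<u_1<u_2\le\ell$, with $A(u_1)\le3/4$ and $|Q(u_1)-Q(u_2)|>\kappa_0$.*

*Proof.* Let $\kappa_0$ be small and $\ell=2+1/\kappa_0$. Suppose that there is no such pair. By the mean value theorem, choose $u_*\in[2,\ell]$ with $p(u_*)\le\kappa_0$. Put $A_*=A(u_*)\le1/2$, and choose $u\le1$ with $A(u)=(1+A_*)/2$.

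From $Q(u)=Q(u_*)+O(\kappa_0)$ we get $p(u)^2=(1-A_*)/2+O(\kappa_0)$. Hence
$$\Big\|\phi(u)-\phi(-u)-2p(u)\frac{\phi'(0)}{\sqrt\lambda}\Big\|^2=2-2A(2u)-4p(u)^2=2\big(A_*-A(2u)\big)+O(\kappa_0).$$
Since $A(2u)\ge A_*$, the vector on the left has norm $O(\sqrt{\kappa_0})$, and $A(2u)=A_*+O(\kappa_0)$. Its inner product with $\phi(2u)$ gives
$$2p(u)p(2u)=A(u)-A(3u)+O(\sqrt{\kappa_0})\ge\tfrac14-O(\sqrt{\kappa_0}).$$
As $p\le1$, it follows that $p(2u)\ge1/8-O(\sqrt{\kappa_0})$. Thus $Q(2u)\le Q(u_*)-1/64+O(\sqrt{\kappa_0})$, a contradiction for small $\kappa_0$. ∎

**Exponential decay.** Fix an absolute constant $\epsilon_0\le1/10$, small compared with $\kappa_0$, and put $\kappa=\log(1+\epsilon_0)/(4\ell)$. We claim that, for some constant $A_\infty\in[0,1/2]$, the function $E=A-A_\infty$ satisfies
$$0\le E(t)\le2e^{-\kappa|t|/4}\qquad\text{for }|t|\le R/4.$$

Call a window $[4\ell j,4\ell(j+1)]\subset[0,R/4]$ *flat* if $A(4\ell j)\le(1+\epsilon_0)A(4\ell(j+1))$. We have $A(t)\le2e^{-\kappa t}$ up to the end of the first flat window. If no window is flat, this bound holds on $[0,R/4]$, and we take $A_\infty=0$.

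Otherwise, the mean value theorem gives a regular $\tau$ in the open middle half of the first flat window with $p(\tau)\le\epsilon_0A(\tau)$. By (11),
$$\chi_\tau(\pm u_i)=\big(1+O(\epsilon_0)\big)\frac{A(\tau)}{\sqrt{Q(u_i)}},\qquad i=1,2.$$
By Lemma 11, the two values at $\pm u_1$ lie either both above or both below the two values at $\pm u_2$. The first case contradicts (10), because $-u_2<u_1<u_2<\tau$. So $\chi_\tau(-u_2)>\chi_\tau(-u_1)$. Then (10) shows that $u\mapsto\chi_\tau(-u)$ is increasing on $[\ell,R]$.

Since $R$ is large, there is an interval $[t_*-1,t_*]\subset[R/4,R/2]$ on which $A$ drops by some $\omega\le\epsilon_0$. Choose $u'$ in this interval with $p(u')\le\omega$, and set $A_\infty=A(t_*)$.

Let $\ell\le u\le R/4$. Then $\omega\le E(u)$. Also, $\nu(u)^2\le\nu(u')^2+\omega^2$ and $\nu(u')^2\ge1/2$, so $\nu(u)\le(1+\omega^2)\nu(u')$. By (11) and the monotonicity just established,
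$$\begin{aligned}A(u+\tau)-A(\tau)A(u)&\le\nu(u)\chi_\tau(-u)\le(1+\omega^2)\,\nu(u')\chi_\tau(-u')\\&\le(1+\omega^2)\big[A_\infty(1-A(\tau))+\epsilon_0\omega A(\tau)\big].\end{aligned}$$
The bracket is at most $2A(\tau)$. Rearranging gives
$$E(u+\tau)\le\theta E(u),\qquad\theta=(1+3\epsilon_0)A(\tau).$$

Now $\theta\le2/3$ and $\theta\le3e^{-\kappa\tau}$, so $\theta^4\le(2/3)^3\cdot3e^{-\kappa\tau}\le e^{-\kappa\tau}$. The claimed bound already holds on $[0,\tau+\ell]$. It extends to $[0,R/4]$ by induction in steps of length $\tau$.

**The band limit.** The function $E$ has exponential type at most $\pi Nw$ and is bounded by $1$ on the real line. For such functions, the Poisson–Jensen inequality [4, Chapter 6] gives
$$\log|E(\mathrm i)|\le\pi Nw+\frac1\pi\int_{\mathbb R}\frac{\log|E(t)|}{1+t^2}\,dt.$$
Here $E(\mathrm i)=\sum_l|\widehat g[l]|^2\cosh(2\pi lw)-A_\infty\ge1/2$. Inserting the decay bound, we find
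$$\pi Nw\ge\frac\kappa{4\pi}\log\Big(1+\frac1{64w^2}\Big)-\log4\ge c\log\frac1w.$$
If $w\le N^{-1/2}$, this is the desired bound. Otherwise, $w>N^{-1/2}\ge\log N/N$. ∎

### 6.5 Proof of Proposition 7 (Signed Amplitudes)

We use the notation of Section 6.4, before rescaling. The independence needed to define $\chi_\tau$ and to obtain (9) now follows from Section 2.1.

Choose a regular $\tau$ and write $\chi=\chi_\tau$. Replacing $\tau$ by $-\tau$ if necessary, we may assume that $\chi^2$ is strictly increasing on $[-\gamma,0]$ for some $0<\gamma<d(\tau,0)/2$. Let $\varsigma=\operatorname{sign}\chi(0)$, and set
$$x=\delta_0-\epsilon\varsigma\,\delta_\tau,\qquad\Omega=\{\rho:\ \rho_1,\rho_2\ge-\gamma,\ \rho_1+\rho_2\le0\}.$$
By (9), $\overline F$ takes the value $\epsilon^2\big(\nu(\tau)^2-\chi(-\gamma/2)^2+o(1)\big)$ inside the triangle $\Omega$. We show that it is larger on the boundary.

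It suffices to consider points with $\overline F\le\epsilon^2$. At such a point, $\delta_0$ is within $2\epsilon$ of $V_\rho$. By Newton's interpolation formula, $\delta_0-\rho_1\rho_2[\rho_1,\rho_2,0]\in V_\rho$. By compactness, the distance from $[\rho_1,\rho_2,0]$ to $V_\rho$ is bounded below. Hence $\rho_1\rho_2=O(\epsilon)$.

On an edge $\rho_i=-\gamma$, the other entry is therefore $O(\epsilon)$. Then (9) gives $\overline F\ge\epsilon^2\big(\nu(\tau)^2-\chi(-\gamma)^2-o(1)\big)$.

On the edge $\rho=(u,-u)$, we have $u^2=O(\epsilon)$. The space $g\circledast V_\rho$ has a basis
$$\phi(0)+\tfrac12u^2\phi''(0)+O(\epsilon^2),\qquad\phi'(0)+O(\epsilon),$$
in which the optimal coefficients are $1+O(\epsilon)$ and $O(\epsilon)$. Applying $P$ to the filtered residual gives
$$\tfrac12u^2P\phi''(0)+\epsilon\varsigma P\phi(\tau)+O(\epsilon^2).$$
By the choice of $\varsigma$, the first two terms have a nonnegative inner product. So $\overline F\ge\epsilon^2\big(\nu(\tau)^2-o(1)\big)$ on this edge.

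For small $\epsilon$, the minimum over $\Omega$ is thus attained in the interior. It is positive, because no point of $\Omega$ has $\tau$ as an entry. ∎

## A Toolbox

Let $\mathcal M$ be the space of meromorphic functions with $f(z+1)=f(z)$ and $f(z+\mathrm i\sigma)=-f(z)$. Zeros and poles are counted with multiplicity, modulo $\mathbb Z+\mathrm i\sigma\mathbb Z$.

**Lemma 12. [Elliptic functions]** *For $\sigma\le1/4$, the following hold.*

1. *The functions $a$ and $\widetilde a$ lie in $\mathcal M$, and $\widetilde a(z)=\pm\mathrm i\,a(z\pm\mathrm i\sigma/2)$. The only pole of $\widetilde a$ is simple, lies at $0$, and has residue $\sigma/\pi$. Also, $\widehat a[l]=\sigma\operatorname{sech}(\pi\sigma l)$.*
2. *A nonzero $f\in\mathcal M$ has as many zeros as poles. If $f$ is real on $\mathbb I$ and its poles are contained in the multiset $X$ shifted by $\mathrm i\sigma/2$, then $f\in a\circledast V_X$.*
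3. *The function $b$ has periods $1$ and $\mathrm i\sigma$, and $b(z+\mathrm i\sigma/2)=1/b(z)$. Its only zero is a double zero at $0$. It is nonnegative on $\mathbb I$, has modulus $1$ on $\Gamma$, and is bounded by $C$ on $S'$.*
4. *On $S'$, both $\operatorname{Re}a(z)$ and $|a(z)|$ lie between $ce^{-\pi d(\operatorname{Re}z,0)/\sigma}$ and $Ce^{-\pi d(\operatorname{Re}z,0)/\sigma}$.*

*Proof.* The identities hold term by term, and the formula for $\widehat a$ is the Fourier transform of the hyperbolic secant.

For item 2, the function $f'/f$ is doubly periodic, so its residues sum to zero. If we subtract from $f$ the combination of translates and derivatives of $a$ with the same principal parts, we obtain an entire element of $\mathcal M$. It is zero by Liouville's theorem. The coefficients are unique, and hence real by conjugation.

The bounds follow by summing or multiplying, over all translates, the relations
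$$\frac{\cos y}{\cosh t}\le\operatorname{Re}\operatorname{sech}(t+\mathrm iy)\le|\operatorname{sech}(t+\mathrm iy)|\le\frac1{\cos y\cosh t},\qquad|\tanh(t+\mathrm iy)|^2=\frac{\cosh2t-\cos2y}{\cosh2t+\cos2y},$$
which hold for $|y|\le3\pi/8$. ∎

**Lemma 13. [Cut-off]** *Assume the hypothesis of Theorem 2 or 3, with the corresponding $\Lambda$. Then (3) defines a kernel of degree at most $f_C$ and width at most $\sigma$, whose coefficients are nonzero for $|l|\le M$.*

*Moreover, let $W>0$ be a function on $\mathbb I$ whose logarithm is $\Lambda/\sigma$-Lipschitz. If $f$ is analytic on $S'$ and $|f(z)|\le W(\operatorname{Re}z)$ there, then*
$$|Tf(z)|\le\vartheta\,W(\operatorname{Re}z)\ \text{ on }S,\qquad\vartheta=CNe^{-\sigma N/8}.\tag{12}$$
*For any given absolute constant $C'$, the quantity $C'^MN\vartheta$ can be made arbitrarily small by taking $C_1$ large.*

*Proof.* Either hypothesis implies
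$$\sigma N\ge\frac{C_1}2(M+\log N),\qquad\frac\Lambda\sigma\le\frac{4\pi N}{C_1\log N}.$$
The first inequality gives the last assertion. It also gives $L:=\lfloor f_C/2\rfloor\ge M$, so that $m[l]=1$ for $|l|\le M$. The second gives
$$\xi\le\frac{e\Lambda}\sigma\Big(1+\log\frac\Lambda\sigma\Big)\le\frac{f_C}2,$$
so the degree is at most $f_C$.

The function $Tf$ has no constant term. Its positive-frequency part is
$$\int_0^1f(t-3\mathrm i\sigma/8)\,k(z-t+3\mathrm i\sigma/8)\,dt,$$
where
$$k(\zeta)=\sum_{l>0}\Pr(L+\xi<l)\,e^{2\pi\mathrm il\zeta}=\frac{e^{2\pi\mathrm i(L+1)\zeta}}{1-e^{2\pi\mathrm i\zeta}}\prod_j\frac{1-e^{2\pi\mathrm in_j\zeta}}{n_j(1-e^{2\pi\mathrm i\zeta})}.$$
For $z\in S$ we have $\operatorname{Im}\zeta\ge\sigma/8$. Since $L+1\ge N/4$, the first factor has modulus at most $CNe^{-\sigma N/8}$.

Next, use the elementary inequality
$$|1-\varrho e^{2\pi\mathrm it}|\ge|\sin\pi t|\ge2d(t,0),\qquad0\le\varrho\le1.\tag{13}$$
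With $d=d(\operatorname{Re}\zeta,0)$, the $j$th factor of the product has modulus at most $\min\{1,1/(n_jd)\}$. This is at most $1/e$ whenever $j\le\Lambda d/\sigma$. The product is thus bounded by $e^{1-\Lambda d/\sigma}$, which absorbs the variation of $W$. The negative frequencies are treated symmetrically, and (12) follows.

Finally, $a(0)\ge1$ and $a(\sigma)\le1/10$. Applying (12) with constant $W$ gives $|Ta|\le1/10$ on $\mathbb I$. Hence $A(\sigma)<A(0)/2$, and the width is at most $\sigma$. ∎
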